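# A Short Proof of the Universality of Algorithm Context

Claude

*Autonomous unpublished manuscript*

***Abstract*— Weinberger, Rissanen, and Feder proved that a sequential version of algorithm Context has redundancy at most $\frac{K(d-1)}{2}\log n+O(1)$, almost surely and in the mean, for every minimal tree source with $K$ leaves, $d$ symbols, and positive transition probabilities. We give a short, self-contained proof. A single application of Markov's inequality to a likelihood ratio excludes both overestimation and underestimation of the tree, and no large deviations, mixing, or ergodic theory is needed. The argument also halves the required threshold constant, from $2(d+1)$ to $d+1$.**

***Index Terms*—Universal coding, algorithm Context, tree sources, redundancy, Krichevsky–Trofimov estimator.**

## I. Introduction

A TREE source draws each symbol from a distribution determined by a few preceding symbols, whose number may vary with the past. Algorithm Context, due to Rissanen [2], estimates these relevant strings from the data. Weinberger, Rissanen, and Feder [1] turned it into a sequential probability assignment $P$ and showed that, for a tree source $P_T$ with $K$ leaves over $d$ symbols,

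$$\frac1n\log\frac{P_T(X^n)}{P(X^n)}\le \frac{K(d-1)}{2n}\log n+O(1/n) \tag{1}$$

almost surely and in the mean. The difficulty lies in the remainder term: all the wrong choices of context, taken together, must have finite expected cost.

The proof in [1] treats three kinds of error separately. Selecting too large a tree is handled by a change of measure on classes of strings with equal counts. Failing to grow a needed node is handled by a large deviations bound for the counts. Selecting too small a tree is handled by embedding the source in a finite-state machine and applying a large deviations lemma of Csiszár, Cover, and Choi [4]. For the bound in the mean, [1] then refers to [3].

Later analyses of related rules also use different tools for the different errors. The closest is that of Garivier and Leonardi [5], who bound overestimation by self-normalized martingale inequalities and underestimation by exponential inequalities for weakly dependent processes. Their bound, as stated, calls for a threshold constant of order $d^2$. Belloni and Oliveira [6] control all empirical transition probabilities on a single event, as we do, but use mixing to ensure that contexts occur often. Dębowski [7] gives a very short consistency proof for an estimator of Markov order. It excludes underestimation by the ergodic theorem, which supplies no rate and so does not give (1) in the mean.

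Our observation is that the overestimation argument already contains the rest of the proof. The change of measure bounds the sum of two nonnegative terms: the test statistic at a node, and the deviation of its father's counts from the true distribution. The second term is discarded in [1, eq. (A7)]. If it is kept, it implies deterministically that every leaf occurs a positive fraction of the time, is grown, and is selected. Both forms of (1) then follow from one inequality that holds for every sequence.

The individual devices are not new. The change of measure and the charging of a logarithmic cost to each error come from [1], [3]. Replacing a maximum likelihood by the mixture of Krichevsky and Trofimov [8] is standard in order estimation [9], [10], as is applying Markov's inequality to a likelihood ratio (Barron's lemma; see [7]). Our passage from conditional frequencies to block counts is in the spirit of the typicality arguments in [10]. What we contribute is the reduction of all three errors to one estimate.

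Sections II and III describe the sources and the algorithm. Section IV states the theorem and its key lemma, which are proved in Appendixes I and II. Section V and Appendix III, which are not needed for the theorem, apply the argument to two variants of the algorithm.

## II. Tree Sources

Let $A=\{0,\dots,d-1\}$, $d\ge2$, and write $x^n=x_1\cdots x_n$. Logarithms are natural; the base affects neither the algorithm nor the results. A finite string $w$ is a *context at time* $i\ge 0$ if it is a prefix of the reversed, zero-padded past $x_ix_{i-1}\cdots x_100\cdots$.

A *tree* is a finite set of strings that contains the empty string $\lambda$ and is closed under taking prefixes. The sons of $w$ are the strings $wb$, $b\in A$. A tree is *complete* if it contains all or none of the sons of each of its nodes.

Fix a complete tree $T$ of depth $h$, whose set of leaves $S$ has $K$ elements. At each time $i$ exactly one leaf, denoted $s(x^i)$, is a context. Distributions $p_s$ on $A$, $s\in S$, with $\delta=\min_{s,a}p_s(a)>0$, define the source

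$$P_T(x^n)=\prod_{i=0}^{n-1}p_{s(x^i)}(x_{i+1}), \tag{2}$$

which is the assignment in [1, eqs. (9), (10)]. The tree is *minimal* if, whenever all the sons of a node are leaves, two of them have different distributions.

Let $S^*$ be the set of strings $w$ that have a prefix $s\in S$, and for these put $p_w=p_s$. Since $T$ is complete, $S^*$ contains every string of length $h$ and the father of every string outside $T$.

The counts of $x^t$ are

$$n_t(a|w)=\#\{0\le i<t:\ w\text{ is a context at time }i,\ x_{i+1}=a\} \tag{3}$$

and $n_t(w)=\sum_a n_t(a|w)$. The counts at a string are the sums of the counts at its extensions of any given length. Also, if $v$ is a context at time $i$ and $x_{i+1}=a$, then $av$ is a context at time $i+1$. Hence

$$n_t(av)\ge n_t(a|v)-1. \tag{4}$$

We write $\hat P_w(a)=n_t(a|w)/n_t(w)$, suppressing $t$. When $n_t(w)=0$ the choice of $\hat P_w$ is immaterial, and we take it to be uniform.

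## III. The Universal Source

The algorithm of [1] grows a tree $\mathcal T_t$ from $\mathcal T_0=\{\lambda\}$ by two rules, applied at each time $i$.

1) Find the deepest node $v$ of $\mathcal T_i$ that is a context at time $i$. Increment the count of $x_{i+1}$ at $v$ and at its ancestors.
2) If this count at $v$ is now at least 2, add the son of $v$ that is a context at time $i$.

In the version analyzed in [1], a new node receives its exact counts (3).

Suppose that $w\notin\mathcal T_i$ is a context at time $i$. Then $v$ is one of the $|w|$ proper prefixes of $w$. Each pair $(v,x_{i+1})$ arises in this way at most twice, because by its second appearance the next node on the path to $w$ has been added. So there are at most $2d|w|$ such times, and

$$n_t(w)>2d|w|\quad\Longrightarrow\quad w\in\mathcal T_t. \tag{5}$$

To select a context, put

$$\Delta_t(wb)=n_t(wb)\,D(\hat P_{wb}\|\hat P_w), \tag{6}$$

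where $D(q\|p)=\sum_a q(a)\log (q(a)/p(a))$, and $\Delta_t(wb)=0$ if $n_t(wb)=0$. Given a constant $C>0$, call a node $wb\in\mathcal T_t$ *significant* if

$$\Delta_t(wb)\ge C\log(t+1)\quad\text{and}\quad |wb|\le\log_d t. \tag{7}$$

Let $T_t$ be the smallest complete tree containing the significant nodes, and let $s_t$ be the longest context at time $t$ in $T_t\cap\mathcal T_t$. The universal source is

$$P(x^n)=\prod_{t=0}^{n-1}\frac{n_t(x_{t+1}|s_t)+1/2}{n_t(s_t)+d/2}. \tag{8}$$

We use two classical inequalities. For a string $y=y_1\cdots y_m$ and a distribution $q$ on $A$, put

$$q(y)=\prod_{j=1}^m q(y_j),\qquad k(y)=\prod_{j=1}^m\frac{\#\{i<j:y_i=y_j\}+1/2}{j-1+d/2}.$$

The first inequality [8] says that there is a constant $\kappa$, depending only on $d$, such that for all $m\ge0$, $y$, and $q$,

$$q(y)\le\kappa\,(m+1)^{(d-1)/2}\,k(y). \tag{9}$$

Indeed, if $a$ occurs $m_a$ times in $y$, then $k(y)$ is a constant times $\prod_a\Gamma(m_a+1/2)/\Gamma(m+d/2)$. By Stirling's formula this is within constant factors of $(m+1)^{-(d-1)/2}\prod_a(m_a/m)^{m_a}$, and the last product is $\max_q q(y)$.

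The second is Pinsker's inequality [11, Lemma 11.6.1], in the form

$$D(q\|p)\ge 2\,(q(a)-p(a))^2,\qquad a\in A. \tag{10}$$

## IV. Main Results

The following is [1, Theorem 1], with its hypothesis $C>2(d+1)$ weakened.

*Theorem 1:* Let $T$ be a minimal complete tree with $K$ leaves and positive transition probabilities, and let $P$ be the source (8) with $C>d+1$. Then

$$\frac1n\log\frac{P_T(X^n)}{P(X^n)}\le\frac{K(d-1)}{2n}\log n+O(1/n) \tag{11}$$

with $P_T$-probability 1, and

$$\frac1nE_T\log\frac{P_T(X^n)}{P(X^n)}\le\frac{K(d-1)}{2n}\log n+O(1/n), \tag{12}$$

where $E_T$ denotes expectation under $P_T$.

As in [1], the constant implied in (11) depends on the sequence. The theorem is proved in Appendix II from a bound on the error event

$$E^t=\{x^t:\ T_t\ne T\ \text{ or }\ T\not\subseteq\mathcal T_t\}.$$

Outside this event $T_t\cap\mathcal T_t=T$, so the selected context $s_t$ is the true one, $s(x^t)$.

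*Lemma 1:* For all sufficiently large $t$,

$$P_T(E^t)\le 2\kappa^2(t+1)^{d-C}. \tag{13}$$

The lemma is proved in Appendix I. For $C>d+1$ it gives $\sum_t P_T(E^t)\log t<\infty$, and so it also contains [1, Lemma 1].

## V. An Application: Variants of the Algorithm

Two features of the algorithm are there mainly for the analysis: the depth restriction in (7), and the exact counts given to a new node. It is easier to use *on-line counts*, where a node records only the symbol that created it and the later symbols in its context. It is stated without proof in [1] that the results hold for on-line counts. Our argument covers both changes under the original condition on $C$.

*Theorem 2:* If $C>2(d+1)$, then (11) and (12) remain valid when the depth restriction is dropped, when on-line counts are used, or both.

The proof, in Appendix III, differs mainly in taking a larger union bound.

## Appendix I
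## Proof of Lemma 1

For $w\in S^*$ put $L_t(w)=n_t(w)D(\hat P_w\|p_w)$. Call $x^t$ *typical* if

$$L_t(w)+\Delta_t(wb)<C\log(t+1)\quad\text{for all }w\in S^*,\ b\in A\text{ with }|wb|\le\log_d t. \tag{A1}$$

Both terms on the left are nonnegative. Lemma 1 is the combination of the next two lemmas, the second of which involves no probability.

*Lemma 2:* For $t\ge1$, the probability that $X^t$ is not typical is at most $2\kappa^2(t+1)^{d-C}$.

*Proof:* Fix $w\in S^*$ and $b\in A$. Split the symbols of $x^t$ that occur in context $w$ into the string $y$ of those that occur in context $wb$ and the string $z$ of the others. By the definitions and (9),

$$e^{L_t(w)+\Delta_t(wb)}=\frac{\hat P_w(y)\hat P_w(z)}{p_w(y)p_w(z)}\cdot\frac{\hat P_{wb}(y)}{\hat P_w(y)}\le\kappa^2(t+1)^{d-1}\,\frac{k(y)k(z)}{p_w(y)p_w(z)}. \tag{A2}$$

Let $Q$ be the source that predicts the symbols of $y$ and of $z$ by two separate copies of the sequential rule defining $k$, and all other symbols as $P_T$ does. The past determines which rule applies to the next symbol, so $Q$ is a probability distribution on $A^t$. The last fraction in (A2) is $Q(x^t)/P_T(x^t)$, which has expectation 1.

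By Markov's inequality, the pair $(w,b)$ therefore violates (A1) with probability at most $\kappa^2(t+1)^{d-1-C}$. There are at most $2t$ strings $wb$ of length at most $\log_d t$, and the lemma follows. ∎

*Lemma 3:* For all sufficiently large $t$, no typical string belongs to $E^t$.

*Proof:* Let $x^t$ be typical, with $\log_d t\ge h+1$. All the $o(\cdot)$ terms below are uniform over typical strings.

*a) $T_t\subseteq T$.* If $wb\notin T$, then $w\in S^*$, so $wb$ is not significant by (A1). Thus the complete tree $T$ contains all the significant nodes.

*b) $T\subseteq\mathcal T_t$.* For $w\in S^*$ with $|w|\le h$, (10) and (A1) give

$$|n_t(a|w)-p_w(a)\,n_t(w)|\le\sqrt{n_t(w)L_t(w)/2}\le\sqrt{Ct\log(t+1)}=o(t). \tag{A3}$$

Let $v$ be any string with $|v|<h$. Summing (A3) over the extensions $w$ of $v$ of length $h$, and using (4), we get $n_t(av)\ge\delta\, n_t(v)-o(t)$. Since $n_t(\lambda)=t$, induction on the length gives

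$$n_t(v)\ge\delta^{|v|}\,t-o(t),\qquad |v|\le h. \tag{A4}$$

By (5), every node of $T$ is in $\mathcal T_t$ for large $t$.

*c) $T\subseteq T_t$.* Let $w$ be a node of $T$ whose sons are all leaves. By minimality, $\epsilon=p_{wb}(a)-p_{wc}(a)>0$ for some $a,b,c\in A$. By (A3) and (A4), $\hat P_{wb}(a)-\hat P_{wc}(a)=\epsilon+o(1)$. Whatever the value of $\hat P_w(a)$, it differs from one of these two estimates by at least $\epsilon/2-o(1)$. Hence, by (10) and (A4),

$$\max\{\Delta_t(wb),\Delta_t(wc)\}\ge\tfrac12\,\delta^h\epsilon^2\,t-o(t).$$

For large $t$ this exceeds $C\log(t+1)$, so by b) the node $w$ has a significant son. Every internal node of $T$ is a prefix of such a $w$, and is therefore internal in $T_t$. Since $T_t$ is complete, it contains $T$. ∎

## Appendix II
## Proof of Theorem 1

For an infinite sequence $x$, put

$$W(x)=\sum_{t\ge0:\ x^t\in E^t}\log(2t+d).$$

By Lemma 1 and the hypothesis $C>d+1$,

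$$E_TW=\sum_{t\ge 0}P_T(E^t)\log(2t+d)<\infty.$$

For $s\in S$, let $y_s$ be the string of symbols of $x^n$ that occur in context $s$. If every $s_t$ in (8) were replaced by $s(x^t)$, the product would be $\prod_sk(y_s)$. This replacement changes factor $t$ only when $x^t\in E^t$. It then multiplies that factor by at most $2t+d$, since the old and new values both lie in $[1/(2t+d),1]$. Thus $\prod_s k(y_s)\le e^{W(x)}P(x^n)$, and (9) gives

$$P_T(x^n)=\prod_{s\in S}p_s(y_s)\le\kappa^K(n+1)^{K(d-1)/2}\,e^{W(x)}P(x^n).$$

That is, for every sequence $x$ and every $n$,

$$\log\frac{P_T(x^n)}{P(x^n)}\le\frac{K(d-1)}2\log(n+1)+K\log\kappa+W(x). \tag{A5}$$

Since $W$ has finite mean, it is finite almost surely, which proves (11). Taking expectations proves (12). ∎

## Appendix III
## Proof of Theorem 2

Fix $t\ge1$, $w\in S^*$ with $|w|<t$, $b\in A$, and $0\le j,j'\le t$. Discard the first $j$ occurrences of the context $w$ from the counts at both $w$ and $wb$. Discard also the first $j'$ occurrences of $wb$ from the counts at $wb$. Let $G$ be the resulting value of $L_t(w)+\Delta_t(wb)$.

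The past determines whether the next symbol is discarded. So the argument for (A2) gives $e^G\le\kappa^2(t+1)^{d-1}Q/P_T$ for a probability distribution $Q$. On strings with $n_t(w)=0$ we have $G=0$ and $Q=P_T$. In particular, $Q$ and $P_T$ give the same probability to $\{n_t(w)>0\}$, and

$$P_T\{G\ge C\log(t+1)\}\le\kappa^2(t+1)^{d-1-C}\,P_T\{n_t(w)>0\}.$$

As in [5, proof of Theorem 2.14], we use the fact that, for each $x^t$, at most $t^2$ strings $w$ with $|w|<t$ have $n_t(w)>0$. Summing over $w,b,j,j'$ shows that all the values $G$ are below $C\log(t+1)$, except on an event of probability at most $d\kappa^2(t+1)^{d+3-C}$.

Outside this event the proof of Lemma 3 applies to each variant:

- For a), the nodes of $\mathcal T_t$ have length at most $t$, and we take $j,j'$ to be the numbers of occurrences that the algorithm missed at $w$ and $wb$.
- For b), the choice $j=j'=0$ gives (A3) and (A4), and the argument for (5) is valid for either kind of counts.
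- For c), that same argument shows that on-line counts at depth at most $h$ differ from the exact ones by at most $2dh$. Hence they too satisfy (A3) and (A4).

Thus $P_T(E^t)=O(t^{d+3-C})$. Since $C>2(d+1)\ge d+4$, we again have $E_TW<\infty$.

In Appendix II, now let $y_s$ consist of the symbols actually counted at $s$. Then $P_T(x^n)\le\prod_sp_s(y_s)$. Whenever $x^t\notin E^t$, the symbol $x_{t+1}$ is counted at $s(x^t)$, and its factor in (8) equals its factor in $\prod_sk(y_s)$. The remaining factors of $\prod_sk(y_s)$ are at most 1, so $\prod_sk(y_s)\le e^{W(x)}P(x^n)$ as before. This gives (A5), and hence the theorem. ∎
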